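# THE TIES OF A BETA-STACY PROCESS AND THE RECOVERY OF ITS PRECISION FUNCTION

Claude

*Autonomous unpublished manuscript*

The ties in a sample from a beta-Stacy process form a random partition, which retains neither the observed values nor their order. Processes with a continuous mean are considered, under a mild condition met by every bounded or nondecreasing precision function. The law of the partition is shown to determine the parameters $\alpha$ and $\beta$ up to a change of time, except on a terminal interval on which $\alpha+\beta$ is constant modulo one. The processes in this class which obey the Ewens sampling formula are found, and they form an infinite-dimensional family. For a given Dirichlet prior updated by a given number of right censored observations, the ties ignore the largest censoring time and determine the prior quantile levels of the others up to finitely many possibilities.

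*AMS subject classifications.* Primary 62C10, 60G09; secondary 60G57.

*Key words and phrases.* Beta-Stacy process, Ewens sampling formula, exchangeable partition, identifiability, monodromy, neutral to the right process.

## 1. Introduction

Let $F$ be a beta-Stacy process [Walker and Muliere (1997)] with continuous mean $G$ and precision function $c(\cdot)$, and let $\Theta_1,\Theta_2,\dots$ be a sample from $F$. Since $F$ is discrete, the relation $\Theta_i=\Theta_j$ defines a nontrivial random partition of the positive integers, which we call the *ties* of $F$. When $c$ is constant, $F$ is a Dirichlet process and the ties follow the Ewens sampling formula with parameter $c$ [Ewens (1972), Antoniak (1974)]. The precision of a Dirichlet process can therefore be read from the law of its ties. This paper asks whether the same is true of a precision *function*.

Earlier work gives the law of the ties. James (2002, Section 7.3) obtains it for the beta-Stacy process by a change of measure from the Dirichlet process. James (2006, Proposition 5.1) writes it, for neutral to the right processes, as a sum of iterated integrals over all orderings of the blocks.

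The inverse problem has been solved when $-\log(1-F)$ has stationary increments: the ties then determine the Lévy measure up to a constant factor [Gnedin and Pitman (2005a; 2005b, Corollary 11)]. That argument uses regeneration, and among beta-Stacy processes it covers only those with constant $\beta$. There is no uniqueness among all neutral to the right processes, because the Ewens formula arises both from the Dirichlet process and from a homogeneous compound Poisson process [Gnedin and Pitman (2005a), James (2006)]. We know of no earlier uniqueness result for a general $\beta$ that varies with time.

Our first aim is to prove such a result. We assume that the decreases of $\alpha+\beta$ are bounded, which holds whenever $c$ is bounded or nondecreasing. The ties then determine the process, up to a change of time, until the moment after which $\alpha+\beta$ is constant modulo one. As a consequence, for a fixed continuous and strictly increasing $G$, different bounded continuous precision functions always give different ties. The main step is to continue the joint density of several atom sizes around a loop in complex space. This multiplies the integrand by a phase depending on the location of the *earliest* of those atoms, and so restores some of the order that the partition has lost.

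Our second aim is to show that the exception is real. Under the same assumption, the Ewens formula holds exactly when $\beta(t)-\alpha(t,\infty)$ takes only the values 0 and 1. Further exact coincidences occur among Dirichlet posteriors under censoring. We do not list all coincidences on the terminal interval, and we do not treat a mean $G$ with atoms.

Section 2 removes the time change, and Section 3 collects facts about the atoms. The recovery theorem is proved in Section 4. Section 5 deals with the Ewens formula and with continuous parameters. Section 6 deals with censoring and includes a numerical example.

## 2. The profile of the process

Let $G$ be a continuous cdf on $[0,\infty)$ and let $c$ be a positive Borel function. Put
$$\alpha(z)=\int_0^z c\,dG,\qquad \beta(z)=c(z)G(z,\infty),\qquad \theta=\alpha(\infty)\le\infty,$$
where $\alpha(z)$ is supposed finite whenever $G(z)<1$. For the beta-Stacy process, $-\log(1-F)$ increases only by jumps. Their locations $z$ and sizes $v$ form a Poisson process with intensity $e^{-v\beta(z)}(1-e^{-v})^{-1}\,dv\,d\alpha(z)$.

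Almost surely $\alpha$ is one-to-one on the atoms of $F$, so replacing each $\Theta_i$ by $\alpha(\Theta_i)$ leaves the ties unchanged. On this time scale the intensity is
$$\frac{e^{-vb(t)}}{1-e^{-v}}\,dv\,dt,\qquad v>0,\quad 0<t<\theta,\tag{1}$$
where $b(t)=\beta(\inf\{z:\alpha(z)\ge t\})$.

**DEFINITION 1.** A *profile* is a Borel function $b:(0,\theta)\to(0,\infty)$, with $0<\theta\le\infty$, such that
$$\int_0^t\frac{ds}{b(s)}<\infty\quad(t<\theta),\qquad \int_0^\theta\frac{ds}{b(s)}=\infty,\tag{2}$$
and such that $\gamma(t)=t+b(t)$ satisfies
$$\sup_{s<t}\{\gamma(s)-\gamma(t)\}<\infty.\tag{3}$$

**REMARK 1.** Condition (2) holds automatically, since $\int_0^{\alpha(z)}ds/b(s)=-\log G(z,\infty)$. This identity also shows that $b$ and $G$ determine $\alpha$, and hence $c=dG$-density of $\alpha$.

Condition (3) is our only further restriction. It holds if $\beta$ is bounded, and so if $c$ is bounded. It also holds if $c$ is nondecreasing, for then $\beta(z)\le\alpha(z')-\alpha(z)+\beta(z')$ when $z<z'$. It implies that $b$ is bounded on $(0,t)$ for each $t<\theta$. The Dirichlet process has the profile $b(t)=\theta-t$, for which $\gamma$ is constant.

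From now on $F$ is the random probability on $(0,\theta)$ given by (1), and $S(t)=F(t,\theta)$. Its atoms have sizes $P=(P_1\ge P_2\ge\cdots)$ and locations $T_1,T_2,\dots$. For $s<\theta$, the conditional distribution $F(\cdot\mid(s,\theta))$ has profile $b_s(t)=b(s+t)$ and is independent of the restriction of $F$ to $(0,s]$.

**DEFINITION 2.** Two profiles are *equivalent*, written $b\sim\tilde b$, if their ties have the same law.

By Kingman (1978), $b\sim\tilde b$ if and only if $P$ has the same law under both. Quantities belonging to $\tilde b$ carry a tilde.

**DEFINITION 3.** Put $g(t)=\exp\{-2\pi\mathrm i\gamma(t)\}$ for $t<\theta$, and $g=0$ on $[\theta,\infty]$. A point $s\in(0,\theta)$ is a *break point* if it has no neighborhood on which $g$ is a.e. constant. Let $\tau$ be the supremum of the break points, with $\tau=0$ if there are none.

Thus $(\tau,\theta)$ is the largest terminal interval, possibly empty, on which $\gamma$ is a.e. constant modulo one. The break points form a closed subset of $(0,\theta)$, so $\tau$ is one of them if $0<\tau<\theta$.

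## 3. The atoms

A sum $\sum^*$ runs over all $k$-tuples of distinct indices $(i_1,\dots,i_k)$. We use the multivariate Mecke formula [Last and Penrose (2018), Theorem 4.4]. It says that an expected sum over distinct $k$-tuples of points of a Poisson process is found by adding $k$ points to the process and integrating each against the intensity.

### 3.1. Moments

Let $\mathrm B$ and $\psi$ be the beta and digamma functions. For integer exponents the following calculation is that of James (2006, Lemma 5.2).

**LEMMA 1.** *Let $s<\theta$, $N\ge0$ and $n_1,\dots,n_k>0$. For $t_1,\dots,t_k\in(0,s)$ put $N(t)=N+\sum_jn_j\mathbf 1(t<t_j)$. Then*
$$
\begin{aligned}
&E\Big[S(s)^N{\sum}^*\prod_jP_{i_j}^{n_j}\mathbf 1(T_{i_j}\in dt_j)\Big]\\
&\qquad=\exp\Big(-\int_0^s\{\psi(b(t)+N(t))-\psi(b(t))\}\,dt\Big)\prod_j\mathrm B\big(n_j,\,b(t_j)+N(t_j)\big)\,dt_j .
\end{aligned}\tag{4}
$$
*In particular, $m_N(s):=ES(s)^N=\exp\big(-\int_0^s\{\psi(b+N)-\psi(b)\}\,dt\big)$.*

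**PROOF.** A point $(t,v)$ gives an atom of size $S(t-)(1-e^{-v})$. When points $(t_j,v_j)$ are added, the product on the left becomes $\prod_j(1-e^{-v_j})^{n_j}e^{-v_jN(t_j)}$, multiplied by $e^{-vN(t)}$ for each original point with $t\le s$. Integrating over $v_j$ gives the beta functions. The Laplace functional of (1) gives the exponential. □

### 3.2. Inserting atoms

We compare $F$ locally with a Dirichlet process, as in James (2002). Fix $u<\theta$ and put $L=u+1$. Let $b^\circ(t)=L-t$ for $t\le u$, and $b^\circ(t)=b(t)$ for $t>u$. Under $b^\circ$ we may write [Ferguson (1973, 1974)]
$$F=W^{-1}\Big(\sum_ly_l\delta_{u_l}+\xi F_u\Big),\qquad W=\xi+\sum_ly_l.\tag{5}$$
Here the $(u_l,y_l)$ form a Poisson process on $(0,u]\times(0,\infty)$ with intensity $y^{-1}e^{-y}\,dt\,dy$, the variable $\xi$ is standard exponential, and $F_u$ is the conditional distribution beyond $u$. These three are independent. The total $W$ is gamma with shape $L$ and is independent of $F$.

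Suppose two Poisson intensities have a ratio $h>0$ and a difference of finite total variation. Then the laws of the processes are equivalent, with density proportional to the product of $h$ over the points. For $b$ and $b^\circ$ the total variation is $\int_0^u|\psi(b)-\psi(b^\circ)|\,dt$, which is finite by (2) and (3). So the law of $F$ under $b$ has, with respect to its law under $b^\circ$, a density
$$D(F)\propto\exp\Big(\int_{(0,u]}(\gamma-L)\,d\log S\Big).\tag{6}$$
This integral, and the similar ones below, are absolutely convergent sums over jumps.

For $x\in(0,\infty)^k$ and $\mathbf t=(t_1,\dots,t_k)\in(0,\theta)^k$, define
$$Y_x(t)=S(t)+\sum_jx_j\mathbf 1(t<t_j),\qquad w(x,\mathbf t,F)=\exp\Big(\int_{(0,\theta)}\gamma\;d\log\frac{Y_x}{S}\Big).\tag{7}$$
Given distinct indices $\mathbf i=(i_1,\dots,i_k)$, let $F^{\mathbf i}$ be $F$ with those atoms deleted and the remainder renormalized. Put $X^{\mathbf i}_j=P_{i_j}/(1-P_{i_1}-\cdots-P_{i_k})$.

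**LEMMA 2.** *For every measurable $H\ge0$,*
$$E{\sum}^*H\big(X^{\mathbf i},(T_{i_1},\dots,T_{i_k}),F^{\mathbf i}\big)=\int_{(0,\infty)^k}\int_{(0,\theta)^k}E\big[w(x,\mathbf t,F)H(x,\mathbf t,F)\big]\,d\mathbf t\,\prod_j\frac{dx_j}{x_j}.\tag{8}$$

**PROOF.** By monotone convergence we may suppose that $H$ vanishes unless all $t_j\le u$, for some $u<\theta$. Write $x_+=\sum_jx_j$. Apply the Mecke formula to (5) and substitute $y_j=Wx_j$ for the added masses. This gives (8) under $b^\circ$, with $Ee^{-Wx_+}=(1+x_+)^{-L}$ in place of $w$.

The distribution before deletion has survival function $Y_x/(1+x_+)$. Passing from $b^\circ$ to $b$ therefore multiplies the integrand by the following ratio of two values of (6):
$$\exp\Big(\int_{(0,u]}(\gamma-L)\,d\log\frac{Y_x}{S}\Big)=w(x,\mathbf t,F)\,(1+x_+)^L.$$
The equality holds because $Y_x/S$ is $1+x_+$ at $0$ and is $1$ at $u$. □

For the Dirichlet process (8) is classical; see Last (2020). Taking $k=2$ shows that the $P_i$ are a.s. distinct.

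### 3.3. Small atoms

The small atoms measure time. For $\varepsilon>0$ put
$$\mu_\varepsilon=\varepsilon\sum_i\mathbf 1(P_i>e^{-1/\varepsilon})\,\delta_{T_i}.$$

**LEMMA 3.** *Let $u<\theta$ and let $\phi$ be bounded and Borel. As $\varepsilon\to0$,*
$$\sup_{t\le u}\Big|\int_{(0,t)}\phi\,d\mu_\varepsilon-\int_0^t\phi(s)\,ds\Big|\to0\quad\text{in probability}.$$
*If $\theta<\infty$, then also $E\mu_\varepsilon(u,\theta)\le e\{2(\theta-u)+4\varepsilon\}$.*

**PROOF.** For the first claim we may take $\phi\ge0$. By monotonicity it is then enough to treat a fixed $t$, and by (6) we may work under $b^\circ$. In (5), the sum $\varepsilon\sum_{u_l<t}\phi(u_l)\mathbf 1(y_l>e^{-1/\varepsilon})$ has mean tending to $\int_0^t\phi$ and variance $O(\varepsilon)$. On the event $M^{-1}<W<M$, dividing $y_l$ by $W$ affects only those $y_l$ within a factor $M$ of $e^{-1/\varepsilon}$. Their expected number is at most $2u\log M$, so the claim follows.

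For the second claim, $\mathbf 1(P_i>e^{-1/\varepsilon})\le eP_i^\varepsilon$ and (4) give
$$E\mu_\varepsilon(u,\theta)\le e\int_u^\theta\varepsilon\,\mathrm B(\varepsilon,b)\,m_\varepsilon\,dt\le e\int_u^\theta(1+\varepsilon/b)\,m_\varepsilon\,dt,$$
where we used $\Gamma(1+\varepsilon)\Gamma(1+b)\le\Gamma(1+b+\varepsilon)$. The last integrand is at most 2 where $b>\varepsilon$. Also
$$-m_\varepsilon'/m_\varepsilon=\psi(b+\varepsilon)-\psi(b)\ge\frac{\varepsilon}{b(b+\varepsilon)},$$
so the integrand is at most $-4\varepsilon m_\varepsilon'$ where $b\le\varepsilon$. □

## 4. Recovery of the profile

The main result is the following.

**THEOREM 1.** *Two profiles satisfy $b\sim\tilde b$ if and only if:*

(i) *$\theta=\tilde\theta$ and $b-\tilde b$ is a.e. integer valued, so that $\tau=\tilde\tau$;*

(ii) *$b=\tilde b$ a.e. on $(0,\tau)$;*

(iii) *$b_\tau\sim\tilde b_\tau$, in case $\tau<\theta$.*

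*In particular, if $\tau=\theta$, then the ties determine $b$ a.e. among all profiles.*

For a finite set $I$ of indices put $T_I=\min_{i\in I}T_i$, with $T_\varnothing=\infty$. Throughout this section $\Phi$ is a bounded real measurable function of the ranked atom sizes.

### 4.1. Continuation around a loop

Branch cuts of functionals like (7) underlie the formulae of Cifarelli and Regazzini (1990) for Dirichlet means. Here several variables are used, in order to single out one atom.

**PROPOSITION 1.** *If $b\sim\tilde b$, then for every finite $I$ and every $\Phi$,*
$$E[\Phi(P)g(T_I)]=\tilde E[\Phi(P)\tilde g(T_I)].\tag{9}$$

**PROOF.** Both sides vanish if $I$ is empty, so let $k=|I|\ge1$. Put
$$M(x)=\int_{(0,\theta)^k}E[w(x,\mathbf t,F)\Phi(P)]\,d\mathbf t.$$
Both $X^{\mathbf i}$ and the ranked atoms of $F^{\mathbf i}$ are functions of $P$. The number of $\mathbf i$ for which $X^{\mathbf i}$ lies in a given compact subset of $(0,\infty)^k$ is bounded. Hence (8) shows that, for a.e. $x\in(0,\infty)^k$,
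$$\int Ew(x,\mathbf t,F)\,d\mathbf t<\infty\quad\text{and}\quad M(x)=\tilde M(x).\tag{10}$$

*Step 1: continuation.* For nonempty $J\subset\{1,\dots,k\}$ write $x_J=\sum_{j\in J}x_j$, and let
$$\Omega=\{x\in\mathbb C^k:|1+x_J|>1\text{ for every nonempty }J\}.$$
This open set contains $\Omega_+=\{x:\operatorname{Re}x_j>0\text{ for all }j\}$. On a compact subset $Q$ of $\Omega$ we have $|1+x_J|\ge1+\delta$ for some $\delta>0$, and therefore
$$|y+x_J|\ge y+\delta,\qquad 0\le y\le1.\tag{11}$$
The functions $\log(y+x_J)$ can thus be continued along every path in $\Omega$ that starts in $\Omega_+$. They remain Lipschitz in $y$, locally uniformly in $x$.

The $t_j$, which we may take distinct, cut $(0,\max_jt_j)$ into $k$ intervals. On each of them $Y_x=S+x_J$ for some nonempty $J$. So the sum over jumps in (7) converges locally uniformly, and $w$ can be continued along the same paths.

*Step 2: domination.* Choose $x^*\in(0,\delta/k)^k$ at which the integral in (10) is finite. For $x\in Q$ put $f=\log|Y_x|-\log Y_{x^*}$. Then $f\ge0$ by (11), and $f=0$ from $\max_jt_j$ onward. On each of the $k$ intervals $f$ is a bounded Lipschitz function of the monotone function $S$. Its total variation is therefore bounded by a constant depending only on $Q$ and $x^*$.

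Let $\bar\gamma(t)=\sup_{s\le t}\gamma(s)$. On every branch,
$$\log\frac{|w(x,\mathbf t,F)|}{w(x^*,\mathbf t,F)}=\int\bar\gamma\,df+\int(\gamma-\bar\gamma)\,df.$$
Each set $\{\bar\gamma>y\}$ is a terminal interval, and so has $df$-measure at most zero. Since $\bar\gamma>0$, the first integral is at most zero. The second is bounded because of (3). Thus $|w(x,\mathbf t,F)|\le Cw(x^*,\mathbf t,F)$ on $Q$, with $C$ independent of $\mathbf t$ and $F$.

It follows that $M$ is holomorphic on $\Omega_+$ and may be continued along paths in $\Omega$ under the integral sign. The same holds for $\tilde M$. By (10), the two functions agree on $\Omega_+$, and so do their continuations.

*Step 3: the loop.* Let $a=(4k+3)(1,\dots,1,1-k)\in\mathbb R^k$. Its coordinates sum to zero, while $|a_J|\ge4k+3$ for every proper nonempty $J$. Starting from $(4,\dots,4)$, move in a straight line to $(4+\mathrm ia_j)_j$. Then follow
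$$x_j=4e^{\mathrm i\varphi}+\mathrm ia_j,\qquad0\le\varphi\le2\pi,$$
and return along the line.

On the circular part, $x_+$ goes once around the circle of radius $4k$ centered at zero, while $|\operatorname{Im}x_J|\ge3$ for proper $J$. The loop therefore lies in $\Omega$. It adds $2\pi\mathrm i$ to $\log(y+x_+)$ and leaves every other $\log(y+x_J)$ unchanged. Hence it adds $2\pi\mathrm i$ to $\log Y_x(t)$ for $t<\min_jt_j$, and nothing for later $t$. By (7), it multiplies $w$ by $g(\min_jt_j)$. Consequently
$$\int g(\min_jt_j)\,E[w(x,\mathbf t,F)\Phi(P)]\,d\mathbf t$$
is the same for both profiles near $(4,\dots,4)$. By analyticity it is the same for all $x\in(0,\infty)^k$.

*Step 4: conclusion.* By (8) and a monotone class argument, $E\sum^*g(\min_jT_{i_j})\,H$ is the same for both profiles whenever $H$ is a bounded function of $X^{\mathbf i}$ and of the ranked atoms of $F^{\mathbf i}$ that vanishes for $X^{\mathbf i}$ outside a compact set. As the atom sizes are distinct, these two arguments determine both $P$ and $\mathbf i$. So we may take $H$ to be $\Phi(P)$ times the indicator that $\mathbf i$ is the increasing enumeration of $I$ and that $X^{\mathbf i}$ lies in the compact set. Letting the compact set increase to $(0,\infty)^k$ gives (9). □

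### 4.2. Splitting the atoms at a break point

**PROPOSITION 2.** *If $b\sim\tilde b$, then $\theta=\tilde\theta$ and $g=\tilde g$ a.e. Moreover, for every break point $s$, the pair $(P,\{i:T_i>s\})$ has the same law under both profiles.*

**PROOF.** Fix $\eta>0$ and let $\varepsilon<1/\eta$. Form a random set $R$ by keeping each index $i$ with $P_i>e^{-1/\varepsilon}$ independently with probability $\eta\varepsilon$. The conditional law of $R$ given $F$ depends only on $P$. So (9) shows that $E[\Phi(P)g(T_{I\cup R})]$ is the same for both profiles.

Put $h_\varepsilon(t)=(1-\eta\varepsilon)^{\mu_\varepsilon(0,t)/\varepsilon}$, the conditional probability that no atom before $t$ is kept. Then
$$E[g(T_{I\cup R})\mid F]=\int_{(0,T_I)}\eta\,g\,h_\varepsilon\,d\mu_\varepsilon+g(T_I)h_\varepsilon(T_I).$$
If $I\ne\varnothing$, then $T_I<\theta$, and by Lemma 3 this converges in probability to
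$$\int_0^\infty\eta e^{-\eta t}g(T_I\wedge t)\,dt.$$

The same limit holds for $I=\varnothing$. Indeed, the contribution of $(u,\theta)$ to the integral has expected modulus at most $\Pr(u<T_R<\theta)$. This probability is at most $Eh_\varepsilon(u)$, which tends to $e^{-\eta u}$, and it is also at most $\eta E\mu_\varepsilon(u,\theta)$. It is negligible as $\varepsilon\to0$ and then $u\uparrow\theta$, by the first bound if $\theta=\infty$ and by Lemma 3 if $\theta<\infty$.

Bounded convergence and the uniqueness of Laplace transforms now give
$$E[\Phi(P)g(T_I\wedge t)]=\tilde E[\Phi(P)\tilde g(T_I\wedge t)]\quad\text{for a.e. }t>0.\tag{12}$$
With $I=\varnothing$ and $\Phi=1$ this says that $g=\tilde g$ a.e. Taking moduli gives $\theta=\tilde\theta$.

Now let $I\ne\varnothing$ and put
$$\Delta(t)=E[\Phi(P);T_I>t]-\tilde E[\Phi(P);T_I>t].$$
A given Lebesgue null set a.s. contains no atom, so $\Delta$ is absolutely continuous. Equation (12) becomes
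$$g(t)\Delta(t)=\int_0^tg(u)\Delta'(u)\,du\quad\text{for a.e. }t.$$
Suppose that $\Delta(s)\ne0$. Near $s$, $g$ is then a.e. equal to an absolutely continuous function $g_0$ with $(g_0\Delta)'=g_0\Delta'$. So $g_0$ is constant there, and $s$ is not a break point.

At a break point we therefore have $\Delta(s)=0$ for every $I$ and $\Phi$. These equalities determine the law of $(P,\{i:T_i>s\})$. □

### 4.3. Completion of the proof

**LEMMA 4.** *For a given $s<\theta$, the law of the ranked sizes of the atoms in $(0,s]$ determines $b$ a.e. on $(0,s)$.*

**PROOF.** These sizes sum to $1-S(s)$, so their law determines the integral of (4) over $(0,s)^k$. Fix $N,\rho>0$, take every $n_j$ equal to $n=\rho s/k$, and divide by $\{s\Gamma(n)\}^k$. The result is the expectation of
$$\exp\Big(-\int_0^s\{\psi(b(t)+N(t))-\psi(b(t))\}\,dt\Big)\prod_j\frac{\Gamma(b(t_j)+N(t_j))}{\Gamma(b(t_j)+N(t_j)+n)},$$
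where the $t_j$ are independent and uniform on $(0,s)$.

Let $k\to\infty$. The values $b(t)+N(t)$ stay in a fixed compact subset of $(0,\infty)$. So the expression is bounded, and the product equals
$$\exp\Big\{-n\sum_j\psi(b(t_j)+N(t_j))+O(1/k)\Big\}.$$
Also $N(t)\to N+\rho(s-t)$ uniformly, a.s. By the law of large numbers, the expectation tends to
$$\exp\Big(\int_0^s\psi(b(t))\,dt-(1+\rho)\int_0^s\psi\big(b(t)+N+\rho(s-t)\big)\,dt\Big).$$
Comparing $N$ with $N+1$, we find that
$$\int_0^s\frac{dt}{N+b(t)+\rho(s-t)}$$
is determined for all $N,\rho>0$. Expansion in powers of $1/N$ gives $\int_0^s\{b(t)+\rho(s-t)\}^{l+1}dt$ for each $l\ge0$. The coefficient of $\rho^l$ then gives $\int_0^sb(t)(s-t)^l\,dt$, and these moments determine $b$. □

**PROOF OF THEOREM 1.** Let $b\sim\tilde b$. Part (i) follows from Proposition 2. By that proposition and Lemma 4, $b=\tilde b$ a.e. to the left of each break point, which proves (ii). If $0<\tau<\theta$, then $\tau$ is a break point, so the normalized ranked atoms beyond $\tau$ have the same law under both profiles. This is (iii), which is trivial when $\tau=0$.

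Conversely, if $\tau<\theta$, the atoms of $F$ are those in $(0,\tau]$ together with $S(\tau)$ times those of an independent process with profile $b_\tau$. So (i)–(iii) imply that $P$ has the same law under both profiles. If $\tau=\theta$, the profiles coincide a.e. □

## 5. The Ewens sampling formula

The Ewens formula with parameter $\theta_0\in(0,\infty)$ gives probability
$$\theta_0^k\,\frac{\Gamma(\theta_0)}{\Gamma(\theta_0+N)}\prod_j\Gamma(n_j)$$
to each partition of $\{1,\dots,N\}$ with block sizes $n_1,\dots,n_k$. When $\theta<\infty$ we write $r=\theta-t$ and $K=b-r$. Thus $K$ is the excess of $b$ over the Dirichlet profile.

**LEMMA 5.** *If $\theta<\infty$, then*
$$\Pr(\Theta_1=\Theta_2)=\frac1{1+\theta}+\int_0^\theta\frac{K(K-1)}{(1+r)^2}\,\frac{m_2}{b(b+1)}\,dt.\tag{13}$$

**PROOF.** By (4), the left side is $\int_0^\theta m_2/\{b(b+1)\}\,dt$, and $m_2'=-m_2(2b+1)/\{b(b+1)\}$. Since
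$$(1+r)^2-(2b+1)(1+r)+b(b+1)=K(K-1),$$
the integrand in (13) equals
$$\frac{m_2}{b(b+1)}+\frac d{dt}\,\frac{m_2}{1+r}.$$
Now integrate, noting that $m_2(t)\to0$ as $t\to\theta$ by (2). □

**THEOREM 2.** *The ties of a profile $b$ follow the Ewens formula with parameter $\theta_0$ if and only if $\theta=\theta_0$ and, for some Borel set $A$,*
$$b(t)=\theta-t+\mathbf 1_A(t)\quad\text{a.e.}\tag{14}$$

**PROOF.** If the Ewens formula holds, then $b$ is equivalent to the Dirichlet profile $\theta_0-t$. By Theorem 1, $\theta=\theta_0$ and $K$ is a.e. an integer, so $K(K-1)\ge0$. The left side of (13) is $1/(1+\theta)$. Hence $K(K-1)=0$ a.e., which is (14).

For the converse, write $\mathbf n=(n_1,\dots,n_k)$ and $N=\sum_jn_j$, and let $\mathbf n^j$ be $\mathbf n$ without its $j$th entry. Let $p_t(\mathbf n)$ be the probability, under $b_t$, of a given partition with these block sizes. Let $e_t(\mathbf n)$ be its Ewens probability with parameter $r=\theta-t$. Both are 1 when $k=0$. Splitting (4) at the earliest atom gives
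$$m_N(t)\,p_t(\mathbf n)=\int_t^\theta m_N(s)\sum_j\mathrm B\big(n_j,\,b(s)+N-n_j\big)\,p_s(\mathbf n^j)\,ds.\tag{15}$$
By induction on $k$, it is enough to show that $e_t$ also satisfies (15). Since $m_N(t)e_t(\mathbf n)\to0$ as $t\to\theta$, it suffices to compare derivatives. After division by $-m_Ne_t(\mathbf n)$, the required identity is
$$\psi(b+N)-\psi(b)-\psi(r+N)+\psi(r)+\frac kr=\frac1r\sum_j\frac{\Gamma(b+N-n_j)\,\Gamma(r+N)}{\Gamma(b+N)\,\Gamma(r+N-n_j)}.$$
Both sides equal $k/r$ when $b=r$, and both equal $k/r-N/\{r(r+N)\}$ when $b=r+1$. □

**REMARK 2.** Formula (14) defines a profile whenever $\int_{A^c}dt/(\theta-t)=\infty$. By Remark 1, each continuous $G$ is therefore the mean of an infinite-dimensional family of beta-Stacy processes whose ranked atoms have the same law as those of a Dirichlet process. The choice $A=(0,s)$ is the Dirichlet posterior after one censored observation.

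The equivalence class of every continuous profile can now be written down.

**COROLLARY 1.** *Let $b$ be a continuous profile. A profile $\tilde b$ is equivalent to $b$ if and only if $\tilde\theta=\theta$ and $\tilde b=b+\mathbf 1_A$ a.e. for a Borel set $A\subset(\tau,\theta)$. In particular, equivalent continuous profiles are equal.*

**PROOF.** If $\tau=\theta$, this is Theorem 1. Otherwise $\gamma$, being continuous, is constant on $(\tau,\theta)$. Positivity of $b$ and (2) then force $\theta<\infty$ and $b(t)=\theta-t$ on that interval. So $b_\tau$ is a Dirichlet profile, and the first claim follows from Theorems 1 and 2.

If $\tilde b$ is also continuous, then $\tilde b-b$ is identically 0 or identically 1. The second possibility contradicts (2). □

**REMARK 3.** Let $G$ be continuous and strictly increasing. A bounded continuous $c$ then has a continuous profile. By Corollary 1 and Remark 1, two such precision functions with the same ties are equal.

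## 6. Dirichlet posteriors under censoring

Censoring adds an integer-valued function to $\beta$. Applied to a Dirichlet prior, it leads directly to the case $\tau=0$, where Theorem 1 says least.

### 6.1. Recovery of the censoring times

Take a Dirichlet prior with precision $\theta$ and continuous mean $G$. Suppose that $n$ observations are all right censored, at times $z_1\ge\cdots\ge z_n$ with $G(z_1)<1$. Put $r_j=\theta G(z_j,\infty)$, so that
$$0<r_1\le\cdots\le r_n\le\theta.\tag{16}$$
The posterior is beta-Stacy [Walker and Muliere (1997), Corollary 3], with profile
$$b^{\mathbf r}(t)=\theta-t+\#\{j:t<\theta-r_j\}.$$
For a partition $\lambda$ of the integer $n$, put
$$C_\lambda(\mathbf r)=\sum_\Pi\ \prod_{B\in\Pi,\ 1\notin B}r_{\min B},$$
where $\Pi$ runs over the partitions of $\{1,\dots,n\}$ with block sizes $\lambda$. None of these sums involves $r_1$.

**THEOREM 3.** *Let $\mathbf r$ and $\tilde{\mathbf r}$ satisfy (16), with the same $\theta$ and the same $n\ge2$.*

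(i) *The posteriors have the same ties if and only if $C_\lambda(\mathbf r)=C_\lambda(\tilde{\mathbf r})$ for every $\lambda$. In particular, the ties do not depend on $r_1$.*

(ii) *In that case the numbers $\tilde r_j/(j-1)$, $2\le j\le n$, are a rearrangement of the numbers $r_j/(j-1)$. The largest $j\ge2$ with $r_j\ne\tilde r_j$, if there is one, is odd.*

(iii) *For $n\ge3$, the ties are the same whenever*
$$(\tilde r_2,\tilde r_3,\tilde r_4,\dots,\tilde r_n)=(r_3/2,\,2r_2,\,r_4,\dots,r_n).\tag{17}$$
*If $\mathbf r$ lies outside a certain finite union of hyperplanes, then equality of the ties implies either (17) or $\tilde r_j=r_j$ for all $j\ge2$.*

**PROOF.** (i) The likelihood is $\prod_jS(\theta-r_j)$. Under the prior the $T_i$ are independent and uniform on $(0,\theta)$, and independent of $P$. Expand the product and average over the $T_i$. The posterior density of $P$ with respect to its prior law is found to be proportional to
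$$\sum_\lambda\theta^{-\ell(\lambda)}C_\lambda(\mathbf r)\,q_\lambda(P),\qquad q_\lambda(P)={\sum}^*\prod_jP_{i_j}^{\lambda_j},$$
where $\ell(\lambda)$ is the number of parts.

The $q_\lambda$ are continuous in $\ell^1$. By the stick-breaking construction, every finite ranked probability vector is in the $\ell^1$ support of the prior law of $P$. On vectors with $n$ coordinates the $q_\lambda$ are nonzero multiples of the monomial symmetric polynomials of degree $n$. They are therefore linearly independent as random variables. Since $C_{(n)}=1$, part (i) follows.

(ii) Build $\Pi$ by inserting $2,\dots,n$ in turn. This gives
$$\sum_\lambda C_\lambda(\mathbf r)\,y^{\ell(\lambda)-1}\prod_j(\lambda_j-1)!=\prod_{j=2}^n(j-1+yr_j),$$
and the roots in $y$ give the first assertion.

Next, color $1,\dots,n$ independently with two colors of probabilities $p$ and $q=1-p$. Classifying by the first index whose color differs from that of 1, we get
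$$\sum_{\ell(\lambda)=2}C_\lambda(\mathbf r)\big(p^{\lambda_1}q^{\lambda_2}+q^{\lambda_1}p^{\lambda_2}\big)=pq\sum_{j=2}^nr_j\big(p^{j-2}+q^{j-2}\big).$$
Equality of the ties therefore implies the polynomial identity
$$\sum_{j=2}^n(r_j-\tilde r_j)\{p^{j-2}+(1-p)^{j-2}\}=0.\tag{18}$$
If the last nonzero difference had $j$ even, the coefficient of $p^{j-2}$ would not vanish.

(iii) Group the partitions $\Pi$ by their restriction to $\{1,2,3\}$. The contribution of the remaining indices depends only on the block sizes of this restriction. So $C_\lambda$ depends on $(r_2,r_3)$ only through $2r_2+r_3$ and $r_2r_3$, and (17) preserves both.

Finally, put $a_j=r_j/(j-1)$. If the ties agree, then $\tilde a_j=a_{\sigma(j)}$ for some permutation $\sigma$ of $\{2,\dots,n\}$. Setting $p=0$ in (18) gives
$$\sum_{j=2}^n\omega_j(a_j-a_{\sigma(j)})=0,\qquad\omega_2=2,\quad\omega_j=j-1\ \ (j\ge3).$$
This is a nontrivial linear condition on $\mathbf r$ unless $\sigma$ preserves the weights $\omega_j$. The only permutations which do so are the identity and the exchange of 2 and 3, and the exchange is (17). □

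### 6.2. Numerical example

The hyperplanes in Theorem 3 cannot be omitted. The $C_\lambda$ are easily computed as follows. Let $f$ be an indeterminate function and put
$$U_1=f,\qquad U_j=U_{j-1}'+r_jfU_{j-1}.$$
The two terms correspond to $j$ joining an old block and opening a new one. Hence $U_n=\sum_\lambda C_\lambda\prod_jf^{(\lambda_j-1)}$.

For $n=5$ and $\theta>30$, take $(r_2,\dots,r_5)$ to be
$$(6,15,24,28)\quad\text{or}\quad(6,16,21,30).$$
Both choices give the following values.

| $\lambda$ | 5 | 41 | 32 | 311 | 221 | 2111 | 11111 |
|---|---|---|---|---|---|---|---|
| $C_\lambda$ | 1 | 79 | 105 | 2346 | 2592 | 34344 | 60480 |

For $n=7$ and $\theta>90$, take $(r_2,\dots,r_7)$ to be
$$(19,20,42,64,65,90)\quad\text{or}\quad(19,20,45,52,80,84).$$
All fifteen coefficients again agree.

| $\lambda$ | $C_\lambda$ | $\lambda$ | $C_\lambda$ | $\lambda$ | $C_\lambda$ |
|---|---|---|---|---|---|
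| 7 | 1 | 421 | 131192 | 2221 | 4146304 |
| 61 | 319 | 331 | 75160 | 31111 | 108835920 |
| 52 | 609 | 322 | 88312 | 22111 | 239116320 |
| 43 | 812 | 4111 | 2798384 | 211111 | 2570328000 |
| 511 | 41246 | 3211 | 11006776 | 1111111 | 5975424000 |

In each pair the two posteriors give the same law of ties for future samples of every size, although they are not related by (17). Thus the odd index in Theorem 3(ii) can be 3, 5 or 7. We do not know whether it can be larger.
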